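\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\cl}{cl}

\title{A block decomposition approach for\\ matrix completion from arbitrary sampling patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Efficient algorithms for exact matrix completion assume that the observed entries are close to uniformly random, or that they follow a special design. We remove the assumption on the pattern. Let an $m\times n$ matrix of rank $r$ have independent, identically distributed factor rows of coherence $\mu$, and any condition number. For every sampling pattern, we recover in polynomial time each entry that the pattern would determine in a generic matrix of rank $\mu r\,\mathrm{polylog}(m+n)$. For continuously distributed factors, no method can recover an entry that is undetermined at rank $r$. In particular, $\tilde O(\mu r(m+n)/\varepsilon)$ samples from any distribution on the entries suffice to predict a $1-\varepsilon$ fraction of that distribution exactly, and every $\tilde O(\mu^2r^2)$-connected pattern can be completed. The algorithm decomposes the pattern into overlapping blocks and merges them with their neighbors.
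\end{abstract}

\section{Introduction}

A recommendation system sees the entries of an $m\times n$ matrix $X$ on a set $\Omega$ and predicts the others from a factorization into two matrices with $r\ll m,n$ columns. Decentralized methods divide the data among agents \cite{Ling,Mishra}. Bhutani and Mishra \cite{BM} cut $X$ into a grid of blocks, give each block its own factors, and let neighboring blocks gossip until the factors agree. Their evidence is experimental, and it leaves a basic question open. For which $\Omega$ can local information be assembled efficiently into the true entries? Real patterns are far from uniform. They have communities, very unequal degrees, and large regions without any observation.

For uniformly random $\Omega$, nuclear norm minimization is exact \cite{CR}, and the optimal sample size $O(\mu r(m+n)\log(m+n))$ was obtained recently \cite{Hariri,Yan}. Semi-random models allow extra observations but still contain a uniform sample \cite{CG}. The closest result for fixed patterns is that of Bhojanapalli and Jain \cite{BJ}. It covers all matrices with a strong incoherence property, on $d$-regular patterns with second singular value $O(\sqrt d)$ and $d\gtrsim\mu^2r^2$. Other exact results concern special families of patterns \cite{BY,Cosse}, and the bounds in \cite{SS,LS} allow any pattern but give approximate predictions. A second line of work asks which entries are determined in principle \cite{SC,KTT,PBN}. For example, sufficiently connected patterns determine a generic matrix \cite{GJJV}. These results do not give an efficient way to compute the entries, and that task is NP-hard in the worst case \cite{Peeters}.

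We connect the two lines of work. When the factors are random, whatever a pattern determines in principle at a slightly larger rank can be computed in polynomial time (Theorem \ref{thm:main}). Nothing is assumed about the pattern except that it does not depend on the factors. As in \cite{BM}, we work with blocks that agree with their neighbors, but the blocks are chosen from the pattern and change during the computation. The main analytic step shows that weighted nuclear norm minimization is exact on irregular, weakly expanding patterns, with degrees nearly linear in the rank (Theorem \ref{thm:structure}).

Several ingredients come from earlier work. The weighted nuclear norm is from \cite{Sal}, and building a dual certificate from fresh randomness is the golfing scheme of Gross \cite{Gross}. Expander decomposition is from \cite{KVV}, and it was combined with semidefinite programming for semirandom constraint satisfaction in \cite{GHKM}. Treating blocks as rigid bodies is standard in rigidity theory \cite{LY,Whiteley}.

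\section{Decomposition pattern}\label{sec:pattern}

Let $N=m+n$. We view a set of entries as a bipartite graph whose \emph{vertices} are rows and columns. The definitions use integers $\ell$ and $k$, fixed later, and $\Delta=2^{12}k$.

A \emph{block} is a set of entries $I\times J$ with $|I|,|J|\ge k$. A \emph{decomposition} is a list of blocks, which may overlap, together with a set of entries lying in no block, called \emph{links}. A vertex is \emph{shared} if it belongs to at least two blocks, and \emph{heavy} if it meets more than $\Delta$ links. The shared or heavy vertices of a block form its \emph{boundary}. Its other vertices form its \emph{interior}.

New blocks are computed from structures. Take a nonempty set $E$ of entries. Partition the rows it meets into \emph{row nodes} and the columns it meets into \emph{column nodes}. Each node is either a \emph{single}, consisting of one vertex, or a \emph{group}. In the algorithm, a group is part of a block that is already known. For a vertex or node $g$, let $E_g$ be the set of entries of $E$ that meet it, let $d_g=|E_g|$, and let $\avg_g$ denote the average over $(i,j)\in E_g$. We call $E$, with these partitions, a \emph{structure} if the following conditions hold.
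\begin{itemize}
\item[(S1)] Every single has $d_g\ge k$. Every group $g$ has $d_g\ge k^2$, and no row or column meets more than $d_g/k$ entries of $E_g$.
\item[(S2)] The bipartite multigraph that $E$ forms on the nodes is connected, and the second largest eigenvalue of its random walk is at most $1-\ell^{-2}$.
\end{itemize}

\section{Problem formulation}\label{sec:problem}

We assume that
\begin{equation}\label{eq:model}
X_{ij}=u_i^\top\Sigma w_j,\qquad \Ex\, u_iu_i^\top=\Ex\, w_jw_j^\top=I_r,\qquad |u_i|^2,\ |w_j|^2\le\rho=\mu r .
\end{equation}
The $u_i$ are identically distributed, so are the $w_j$, and all these vectors are independent. They are the rows of matrices $U$ and $W$. The matrix $\Sigma$ is fixed and invertible, and after rotations we may take it diagonal and positive. The second moments are only a normalization, since they can be absorbed into $\Sigma$. Random sign factors have $\rho=r$. Gaussian factors have $\rho=O(r+\log N)$, after conditioning on an event of probability at least $1-N^{-10}$. The algorithm receives only $\rho$, $\Omega$, and the entries of $X$ on $\Omega$.

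To say what a pattern determines at rank $R$, choose vectors $p_i,q_j\in\R^R$ with algebraically independent coordinates. Each entry defines a linear form in velocities $\dot p_i,\dot q_j\in\R^R$:
\[
\varphi_{ij}=\ip{\dot p_i}{q_j}+\ip{p_i}{\dot q_j}.
\]
The \emph{closure} $\cl_R(\Omega)$ is the set of entries $e$ for which $\varphi_e$ lies in the span of $\{\varphi_f:f\in\Omega\}$. These are exactly the entries of a generic rank $R$ matrix that $\Omega$ determines up to finitely many values \cite{KTT}.

\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and a deterministic algorithm with the following property. Let $R=\lceil\rho\,(C\log N)^C\rceil$ and fix any pattern $\Omega$. With probability at least $1-N^{-10}$ over \eqref{eq:model}, the algorithm returns
\begin{itemize}
\item[(a)] the exact value of $X_{ij}$ for every $(i,j)\in\cl_R(\Omega)$;
\item[(b)] all of $X$, if $\Omega$ is $R^2$-vertex-connected as a graph on all $N$ vertices.
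\end{itemize}
It solves polynomially many linear systems and semidefinite programs. When the entries of $X$ are integers, it runs in time polynomial in $N$ and their bit length.
\end{theorem}

\begin{corollary}\label{cor:free}
Let $\Omega$ consist of $T$ independent samples from any fixed distribution on the entries. The algorithm returns the exact value of a fresh sample with probability at least $1-RN/(T+1)-N^{-10}$.
\end{corollary}

\begin{proof}
Among $T+1$ samples, those outside the closure of the others have linearly independent forms. There are at most $RN$ of them, and the samples are exchangeable.
\end{proof}

When $\mu$ is polylogarithmic, these statements are optimal up to polylogarithmic factors. Suppose that the factors have densities. Then an entry outside $\cl_r(\Omega)$ is almost surely undetermined, which limits (a). For (b), join two large disjoint blocks by $r^2-1$ entries in distinct rows and columns. This pattern is $(r^2-1)$-connected, but the change of basis between the blocks has $r^2$ parameters. For Corollary \ref{cor:free}, let $m\ge n\ge 2r$, put mass $8\varepsilon$ on the uniform distribution, and put the rest on one entry. Unless $T=\Omega(rN/\varepsilon)$, most rows receive fewer than $r$ samples and the error probability exceeds $\varepsilon$.

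\medskip\noindent\textbf{The cost of a structure.}
Fix a structure and restrict all matrices to its rows and columns. Let $\cU$ be the space of vectors $x$, indexed by rows, that on each group $a$ have the form $x_i=\ip{u_i}{\gamma_a}$ for some $\gamma_a\in\R^r$. The coordinates at singles are free. Give $\cU$ the norm $\|x\|^2=\sum_id_ix_i^2$, and define $\cW$ in the same way for columns. The corresponding nuclear norm $\|Z\|_*$ is the sum of the singular values of $(\sqrt{d_id_j}\,Z_{ij})$. We solve
\begin{equation}\label{eq:program}
\min\ \|Z\|_*\quad\text{subject to}\quad Z\in\cU\otimes\cW,\quad Z_e=X_e\ \ (e\in E).
\end{equation}

\begin{theorem}\label{thm:structure}
Let $\ell\ge C_0\log N$ for a large absolute constant $C_0$, and let $k\ge\rho\ell^{800}$. For each fixed structure, with probability at least $1-e^{-\ell}$, every feasible $Z$ in \eqref{eq:program} satisfies
\[
\|Z\|_*\ge\|X\|_*+N^{-2}\max_{i,j}|Z_{ij}-X_{ij}|.
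\]
\end{theorem}

If all nodes are singles, this gives exact recovery from any pattern with spectral gap $\lambda$ and minimum degree $\mu r\,\mathrm{poly}(\lambda^{-1}\log N)$. We have not optimized the exponents. Theorem \ref{thm:structure} is proved in Section \ref{sec:analysis}.

\section{Algorithm}\label{sec:algorithm}

Set $\ell=\lceil C_0\log N\rceil$ and $k=\lceil\rho\ell^{800}\rceil$. Algorithm \ref{alg} is run for each target entry $e^*$. It maintains a decomposition on which $X$ is known, and changes it by the following rules.
\begin{enumerate}
\item \emph{Extend.} If a vertex outside a block has at least $k$ links into it, add the vertex to the block.
\item \emph{Prune.} If a vertex in no block meets between $1$ and $\Delta$ links, delete these links.
\item \emph{Dissolve.} If a block has at most $64k$ boundary vertices and at most $32k\Delta$ links meet its interior, delete the block and these links. Keep its entries between boundary vertices as links.
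\item \emph{Merge.} Suppose that a family of at least two blocks $I_s\times J_s$ has the following property: whenever it is split into two nonempty parts, at least $k$ rows occur in both parts. Replace the family by $(\bigcup I_s)\times(\bigcup J_s)$. The same rule applies with columns in place of rows.
\item \emph{Complete.} Otherwise, take the structure given by Lemma \ref{lem:find}, solve \eqref{eq:program}, and add the block formed by its rows and columns.
\end{enumerate}
A family for Rule 4 is found, if one exists, by splitting the list of blocks recursively along minimum hypergraph cuts. The choice of rule never depends on the values of $X$. Note also that $r\le\rho\le k\le N$ whenever a block or a structure exists.

\begin{algorithm}[h]
\DontPrintSemicolon
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{The entries of $X$ on $\Omega$, the bound $\rho$, and a target $e^*$.}
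\Output{$X_{e^*}$, or ``unknown''.}
Start with no blocks and with $\Omega$ as the set of links.\;
\While{the decomposition is nonempty and does not contain $e^*$}{
Apply the first applicable rule.\;
Drop every link that lies in a block.\;}
Return $X_{e^*}$ if the decomposition contains $e^*$, and ``unknown'' otherwise.\;
\caption{Completion of one entry}\label{alg}
\end{algorithm}

\noindent\textbf{Consensus between blocks.}
The first lemma justifies Rules 1 and 4. It holds for columns as well.

\begin{lemma}\label{lem:merge}
Each of the following holds with probability at least $1-N^{-20}$.
\begin{itemize}
\item[(a)] A fixed set of $k$ vectors $u_i$ spans $\R^r$.
\item[(b)] For a fixed family of $t\le N^2$ blocks as in Rule 4, the equations $\ip{u_i}{\gamma_s}=\ip{u_i}{\gamma_{s'}}$, for $i\in I_s\cap I_{s'}$, force $\gamma_1=\dots=\gamma_t$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from the matrix Chernoff bound \cite{Tropp}.

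For (b), we first find $\Omega(k/\log N)$ disjoint sets of rows, each of which connects the blocks, by a coloring argument as in \cite{CS}. Color the rows independently and uniformly with $k$ colors, and divide the colors into runs of length $\lceil3\ln 2t\rceil$. Reveal the colors of one run in turn. While there are several components, each is left by at least $k$ rows, so the next color joins it to another with probability at least $1-1/e$. The number of components minus one therefore shrinks by a factor $0.69$ in expectation. Each run connects the blocks with probability at least $1/2$, so for some coloring half of the runs do.

Now reveal the $u_i$ one at a time, one connecting set after another. Let $\mathcal S$ be the space of $(\gamma_s)$ with $\gamma_1=0$ that satisfy the equations revealed so far. Let $\psi_i(\gamma)$ list the differences $\gamma_s-\gamma_{s'}$ over the blocks containing $i$, and let $\Pi$ be the orthogonal projector onto $\psi_i(\mathcal S)$. Revealing $u_i$ lowers $\dim\mathcal S$ by
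\[
\operatorname{rank}\big((I\otimes u_i^\top)\Pi\big)\ge\|(I\otimes u_i^\top)\Pi\|_F^2/\rho .
\]
The right side has conditional expectation $\dim\psi_i(\mathcal S)/\rho$. Let $\mathcal S_0$ and $\mathcal S_1$ be the spaces before and after a connecting set. The maps $\psi_i$ of that set are jointly injective, so $\sum_i\dim\psi_i(\mathcal S_1)\ge\dim\mathcal S_1$. Hence $\Ex\dim\mathcal S_0\ge(1+1/\rho)\,\Ex\dim\mathcal S_1$. The final expected dimension is at most $rt(1+1/\rho)^{-\Omega(k/\log N)}\le N^{-20}$.
\end{proof}

\noindent\textbf{Discarding entries.}
We next show that Rules 2 and 3 lose nothing that is needed at rank $R$.

\begin{lemma}\label{lem:tensor}
Let $k\le N$, and let $F$ be a set of at most $\Delta^2$ entries with maximum degree at most $2\Delta$. For generic $p_i,q_j$ in dimensions at least $s=\lceil C_1\Delta\log^2N\rceil$, where $C_1$ is an absolute constant, the tensors $p_i\otimes q_j$, $(i,j)\in F$, are linearly independent.
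\end{lemma}

\begin{proof}
It suffices to give one example in dimension $s$. Take independent random coordinates $\pm s^{-1/2}$. Let $G$ be the matrix indexed by $F$ with entries $\ip{q_j}{q_{j'}}$. By the matrix Chernoff bound,
\[
\|G\|=\Big\|\sum_{(i,j)\in F}q_jq_j^\top\Big\|=O(\Delta^2/s+\Delta\log N)=O(\Delta\log N)
\]
with probability at least $3/4$. The diagonal block of $G$ that belongs to one row is an average of $s$ independent positive semidefinite matrices with mean $I$ and norm at most $2\Delta$. With probability at least $3/4$, all these blocks are $\succeq I/2$. Fix $q$ with both properties.

The Gram matrix of the tensors is $s^{-1}\sum_{\alpha=1}^sD_\alpha GD_\alpha$, where $D_\alpha$ is diagonal and holds the signs of the $\alpha$th coordinates of the $p_i$. Its mean is the block diagonal part of $G$. Its summands are independent and have norm $O(\Delta\log N/s)$. The Chernoff bound shows that it is positive definite with positive probability.
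\end{proof}

\begin{lemma}\label{lem:discard}
If $e^*$ is in the rank $R$ closure of the entries of the decomposition before a step, then it is also in their closure after the step.
\end{lemma}

\begin{proof}
Only Rules 2 and 3 remove entries. Let $Q$ be the pruned vertex or the interior of the dissolved block. Take velocities on which $\varphi_e=0$ for all entries $e$ of the new decomposition. We change them on $Q$ so that $\varphi_e=0$ on the old decomposition, while $\varphi_{e^*}$ keeps its value. That value must then be zero, which proves the lemma.

For Rule 2 we need at most $\Delta+1\le R$ linear conditions on one velocity. They are independent by genericity.

For Rule 3, the boundary vectors $p_i$ are linearly independent, and so are the boundary vectors $q_j$. Since $\varphi_{ij}=0$ between boundary vertices, there is a matrix $G$ with $\dot p_i=Gp_i$ and $\dot q_j=-G^\top q_j$ on the boundary. Use these formulas on $Q$ too. Then $\varphi_e=0$ on the whole block, and no other block is affected.

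Let $F$ consist of the links that meet $Q$, together with $e^*$ if it meets $Q$. Each entry of $F$ has its other end outside the block. There are at most $32k\Delta+1$ of them. Their maximum degree is at most $\Delta+1$, because interior vertices are not heavy and Rule 1 does not apply. We may add to $G$ any $G'$ with $G'p_i=0$ and $G'^\top q_j=0$ on the boundary. This changes $\varphi_{ij}$ by $\pm q_j^\top G'p_i$ for $(i,j)\in F$. Apply Lemma \ref{lem:tensor} modulo the spans of the boundary vectors, in dimensions at least $R-64k$. It shows that these changes can be prescribed arbitrarily.
\end{proof}

\noindent\textbf{Finding a structure.}
When the first four rules fail, the links must be dense.

\begin{lemma}\label{lem:find}
Suppose that the decomposition is nonempty and Rules 1--4 do not apply. Then one can find in polynomial time a structure made of at least $k\Delta$ links, in which every group is contained in a block. It meets at least $k$ rows and $k$ columns.
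\end{lemma}

\begin{proof}
Let there be $t$ blocks, $t'$ heavy vertices and $M$ links. Then $M\ge\Delta t'/2$. Since Rule 4 fails, recursive splitting gives $\sum_s|I_s|-|\bigcup_sI_s|\le kt$, and likewise for columns. So there are at most $4kt$ incidences between blocks and shared vertices, and at least $t/2$ blocks have at most $8k$ shared vertices. Since Rule 3 fails, each of these blocks has more than $32k$ unshared heavy vertices, or more than $32k\Delta$ links at its interior. In both cases its unshared vertices carry more than $32k\Delta$ ends of links. Thus $M\ge8k\Delta t$. In particular $M>0$, since the decomposition is nonempty.

Make each heavy vertex a single. Any other vertex with a link lies in a block, because Rule 2 fails, and we assign it to one such block. The rows assigned to a block form a group, and so do the columns. Give singles the threshold $\Delta/8$ and groups the threshold $k\Delta$. The thresholds sum to at most $\Delta t'/8+2tk\Delta\le M/2$.

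Repeat the following two operations while possible. If a node has degree below its threshold, delete it with its links. If a component violates (S2), use Cheeger's inequality to find a cut of conductance at most $\sqrt2/\ell$, and delete the links across it. The first operation deletes at most $M/2$ links in total. Charge the second to the link ends on the side of smaller volume. Each end is charged at most $\log_2(2M)$ times, so the total is at most $2M\sqrt2\log_2(2M)/\ell\le M/4$. Hence some component with links survives, and it satisfies (S2).

A vertex of a group $g$ meets at most $\Delta$ links. A vertex at the other end of such a link lies outside the block of $g$, so it has fewer than $k$ links into $g$. As $d_g\ge k\Delta$, this gives (S1), which in turn gives $k$ rows and $k$ columns. The component has at least $k\Delta$ links if it contains a group, and at least $(\Delta/8)^2\ge k\Delta$ links otherwise.
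\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Consider the number of links plus $2^{11}k^2$ times the number of blocks. Rules 1, 2 and 4 decrease it. Rule 3 removes a block and adds at most $(32k)^2=2^{10}k^2$ links. Rule 5 adds a block and removes at least $2^{12}k^2$ links. So each run has at most $|\Omega|$ steps.

All decompositions and structures depend only on $\Omega$ and $e^*$. We may therefore apply Lemma \ref{lem:merge} and Theorem \ref{thm:structure} to all steps for all targets, with total failure probability at most $N^{-10}$. Every block $I\times J$ then has rank $r$, and its entries reveal the column spaces of $U_I$ and $W_J$. In Rule 1, the new row or column lies in a known space and is determined by its $k$ links. In Rule 4, the vectors whose restrictions lie in the column spaces of all the $U_{I_s}$ form exactly the column space of $U_{\bigcup I_s}$. Each column is then determined by its entries in its old block. In Rule 5, the spaces $\cU$ and $\cW$ are known and \eqref{eq:program} returns $X$. For integer entries it suffices to solve \eqref{eq:program} to accuracy $N^{-2}/3$ and round. All stored values are then entries of $X$, so the running time is polynomial.

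If $e^*\in\cl_R(\Omega)$, Lemma \ref{lem:discard} shows that the decomposition never becomes empty. This proves (a).

For (b) we show that no entry is ever discarded, so that the graph of all entries of the decomposition stays $R^2$-connected. Rule 2 cannot apply, since all degrees exceed $\Delta$. Rule 3 discards nothing if the interior is empty. Otherwise, let $Y$ be the set of outer ends of the links at the interior. The boundary together with $Y$ is too small to be a vertex cut, so every vertex outside the block lies in $Y$. Such a vertex would have degree at most $64k\Delta+64k<R^2$. Hence the block is the whole matrix, and the algorithm has already stopped.
\end{proof}

\section{Analysis of a structure}\label{sec:analysis}

We prove Theorem \ref{thm:structure}. The values $\ip{u_i}{w_j}$ on $E$ form an approximate dual certificate. To correct its error we need fresh randomness, and the pattern offers none. We therefore divide the \emph{vertices} into random layers and pass the error from one layer to the next. This acts as gossip averaging on $r\times r$ matrices attached to the nodes, and (S2) makes it converge.

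Put
\[
h=\ell^5,\qquad L=h^8,\qquad\delta=L^{-8},\qquad\text{so that}\qquad \rho L^{20}\le k\le N .
\]
Implied constants are absolute and do not depend on $C_0$. We use the matrix Bernstein inequality \cite{Tropp} in the following form. Let $Y_j$ be independent centered matrices of dimensions $N^{O(1)}$ with $\|Y_j\|\le\beta$, and let both $\sum\Ex Y_jY_j^\top$ and $\sum\Ex Y_j^\top Y_j$ have norm at most $\sigma^2$. Then $\|\sum Y_j\|=O(\sigma\ell+\beta\ell^2)$, except with probability $N^{O(1)}e^{-\ell^2}$. We apply it $N^{O(1)}L^{O(\ell)}$ times. The total failure probability is below $e^{-\ell}$, and we omit it from the statements. One consequence is the following.
\begin{itemize}
\item[(P)] A sum of independent positive semidefinite matrices of norm $O(L^2\rho/k)$, whose mean has norm $O(L)$, is within $\delta$ of its mean.
\end{itemize}
Every definition and statement below also applies with rows and columns exchanged.

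\medskip\noindent\textbf{Layers.}
Assign each row independently and uniformly to one of $L$ row layers, and each column to one of $L$ column layers. Let $1_s$ be the indicator of layer $s$. To \emph{expose} a layer is to reveal its members and their vectors. Each construction below has its own list of at most $h$ exposed layers, chosen in a fixed order.

Suppose that $h'$ column layers are exposed and that $s$ is another one. Its \emph{selector} is $\theta_j=\bar\theta\,1_s(j)$, where $\bar\theta=L-h'$. Condition on the layers and vectors of all rows, and on the exposed column layers. We call a quantity \emph{fixed} if it is determined by this conditioning. For unexposed $j$, the matrices
\[
Z_j=\theta_jw_jw_j^\top-I
\]
are then independent, identically distributed and centered. They satisfy $\|Z_j\|\le L\rho$ and $\Ex Z_jAZ_j\preceq L\rho\|A\|I$ for $A\succeq0$. We also allow the selector $\theta_j=\bar\theta=1$, with no exposed column layer.

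\begin{lemma}\label{lem:bern}
Partition a set of unexposed columns into fixed classes. Let $A_j$ be fixed matrices with $r$ rows and $N^{O(1)}$ columns. Suppose that each $A_j$, the sum $\sum_jA_j^\top A_j$, and the sum $\sum_{j\in b}A_jA_j^\top$ over each class $b$ have norm $O(1/k)$. Then the matrices $\sum_{j\in b}Z_jA_j$, stacked vertically, form a matrix of norm at most $\delta$.
\end{lemma}

\begin{proof}
One variance matrix is $\sum_jA_j^\top(\Ex Z_j^2)A_j$. The other is block diagonal. Since the $Z_j$ have a common law, its blocks are $\Ex Z(\sum_{j\in b}A_jA_j^\top)Z$. So Bernstein's inequality applies with $\sigma^2,\beta=O(L\rho/k)$.
\end{proof}

The \emph{test weights} on the rows are the vectors of the following two kinds:
\begin{align*}
\pi_i&=|E_i\cap E_g|/d_g &&\text{for a node $g$ that is not a single row},\\
\pi_i&=k\,1[(i,j)\in E_g]/d_g &&\text{for a group $g$ and a column $j$}.
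\end{align*}
By (S1), they satisfy $\pi_i\le1/k$ and $\sum_i\pi_i\le1$. For every test weight $\pi$, group $g$, row layer $s$ and column layer $s'$, we have
\begin{gather}
\Big\|\sum_i\pi_i\big(L1_s(i)u_iu_i^\top-I\big)\Big\|\le\delta,\qquad\sum_i\pi_i1_s(i)\le2/L,\label{eq:reg}\\
\big\|\avg_g1_s(i)1_{s'}(j)u_iu_i^\top\big\|\le3/L^2.\label{eq:pair}
\end{gather}
Indeed, \eqref{eq:reg} is Lemma \ref{lem:bern} with $A_i=\pi_iI$, and its scalar case. For \eqref{eq:pair}, condition on the column layers and apply the lemma to the weights $|\{j\in s':(i,j)\in E_g\}|/d_g$. Their sum is at most $2/L$, by \eqref{eq:reg} for columns. Averaging \eqref{eq:reg} over $s$ gives
\begin{equation}\label{eq:frame}
\Big\|\sum_i\pi_i(u_iu_i^\top-I)\Big\|\le\delta .
\end{equation}
In particular, for $x\in\cU$, a group $a$ contributes $(1\pm\delta)d_a|\gamma_a|^2$ to $\|x\|^2$. Using the second kind of test we also get, for every column $j$,
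\begin{equation}\label{eq:star}
\sum_{(i,j)\in E_j}x_i^2\le2\|x\|^2/k .
\end{equation}
The estimates \eqref{eq:reg}, \eqref{eq:frame} and \eqref{eq:star} concern only the rows, so they remain available when we condition on the rows. The weights $d_i/|E|$ are convex combinations of test weights, so they also satisfy \eqref{eq:reg} and \eqref{eq:frame}.

\medskip\noindent\textbf{Spectral estimates.}
The next lemma replaces the random vectors on one side by their second moments.

\begin{lemma}\label{lem:embed}
Let $\mathcal H$ be a fixed Euclidean space of dimension at most $N^2$. For $e\in E$, let $\xi_e:\mathcal H\to\R^q$ and $\Gamma_e:\R^q\to\R^r$ be fixed linear maps. Put $B_j=\sum_{e\in E_j}\xi_e^\top\xi_e$ and $C_j=\sum_{e\in E_j}\Gamma_e\Gamma_e^\top$. Assume that
\[
\sum_jB_j=I,\qquad\|B_j\|\le2/k,\qquad\Big\|\sum_{j\in b}C_j\Big\|\le2d_b\quad\text{for every column node }b,
\]
and that $\|C_j\|\le2d_b/k$ when $j$ lies in a group $b$. Let $\Phi_j=\sum_{e\in E_j}\Gamma_e\xi_e$ for unexposed $j$, and $\Phi_j=0$ otherwise. Then for all unit $x\in\mathcal H$ and unit $z\in\cW$,
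\[
\Big(\sum_j\theta_jz_j\ip{w_j}{\Phi_jx}\Big)^2\le\bar\theta\,Q(x)+O(L\delta),\qquad Q(x):=\sum_b\frac1{d_b}\Big|\sum_{j\in b}\Phi_jx\Big|^2\le2 .
\]
\end{lemma}

\begin{proof}
Cauchy--Schwarz gives $Q(x)\le2$, as well as $\Phi_j^\top\Phi_j\preceq\|C_j\|B_j$ and $\Phi_j\Phi_j^\top\preceq\|B_j\|C_j$. By \eqref{eq:frame} for columns, the maximum of the left side over $z$ is at most $1+O(\delta)$ times
\[
\sum_{\text{singles }j}\frac{\theta_j^2\ip{w_j}{\Phi_jx}^2}{d_j}+\sum_{\text{groups }b}\frac1{d_b}\Big|\sum_{j\in b}\theta_jw_jw_j^\top\Phi_jx\Big|^2 .
\]
The first sum consists of independent quadratic forms in $x$ of norm at most $4L^2\rho/k$. Its mean is $\bar\theta$ times the contribution of the singles to $Q$, so (P) applies. For the second sum, Lemma \ref{lem:bern} applies to $A_j=\Phi_j/\sqrt{d_b}$, with the groups as classes. That sum is therefore within $O(\delta)$ of the contribution of the groups to $Q$.
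\end{proof}

We deduce that, for unit $x\in\cU$ with $\sum_id_ix_iu_i=0$ and unit $z\in\cW$,
\begin{equation}\label{eq:gap}
\Big|\sum_{(i,j)\in E}\ip{u_i}{w_j}\,x_iz_j\Big|\le1-\tfrac12\ell^{-2}.
\end{equation}
Apply Lemma \ref{lem:embed} with $\theta=1$, $\mathcal H=\cU$, $\xi_{ij}x=x_i$ and $\Gamma_{ij}=u_i$. Its hypotheses follow from \eqref{eq:frame} and \eqref{eq:star}. Write $a(i)$ and $b(j)$ for the nodes of $i$ and $j$. Then $Q(x)=(\sum_Ex_i\ip{u_i}{f_{b(j)}})^2$, where the vectors $f_b$ are proportional to $\avg_bx_iu_i$ and are normalized by $\sum_bd_b|f_b|^2=1$. They satisfy $\sum_bd_bf_b=0$. Apply the lemma again on the row side, with $\xi_{ij}f=f_{b(j)}$ and $\Gamma_{ij}=I$. Its hypotheses now follow from (S1). By (S2),
\[
Q(x)\le\sum_ad_a|\avg_af_{b(j)}|^2+O(L\delta)\le(1-\ell^{-2})^2+O(L\delta),
\]
which proves \eqref{eq:gap}.

\medskip\noindent\textbf{Loads and stresses.}
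A \emph{motion} assigns vectors $\dot u_i,\dot w_j\in\R^r$ to the vertices, subject to $\dot u_i=G_au_i$ on each row group and $\dot w_j=G_bw_j$ on each column group, for some matrices $G_g$. A \emph{stress} is a vector $y\in\R^E$. A \emph{load} $c$ consists of vectors $c_i,c_j\in\R^r$ at the vertices and $r\times r$ matrices $M_g$ at the groups. Stresses and loads act on motions by
\[
\sum_Ey_{ij}\big(\ip{\dot u_i}{w_j}+\ip{u_i}{\dot w_j}\big)\quad\text{and}\quad\sum_id_i\ip{c_i}{\dot u_i}+\sum_jd_j\ip{c_j}{\dot w_j}+\sum_gd_g\ip{M_g}{G_g},
\]
respectively. We write $\equiv$ when the actions agree. For example, vectors $c_i$ on a row group $a$ act like the matrix $\avg_ac_iu_i^\top$. A \emph{row load} has only vectors at rows. Define
\[
\|y\|_{\rm op}=\max_{x,z}\sum_Ey_{ij}x_iz_j,\qquad[c]=\max_\pi\Big\|\sum_v\pi_vc_vc_v^\top\Big\|^{1/2}+\sqrt L\max_g\|M_g\|,
\]
where $x\in\cU$ and $z\in\cW$ are unit vectors, and $\pi$ runs over the test weights of both sides. We call $[c]$ the \emph{size} of $c$.

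A load is \emph{adapted} if it is a function of the exposed layers and its vectors vanish outside them. It is \emph{balanced} if it vanishes on all motions $\dot u_i=Gu_i$, $\dot w_j=-G^\top w_j$. Every stress vanishes on these motions. With $M_g=0$ at singles, a load is balanced exactly when its \emph{torque}
\[
\frac1{|E|}\sum_E\big(c_iu_i^\top+M_{a(i)}-w_jc_j^\top-M_{b(j)}^\top\big)
\]
is zero. By \eqref{eq:reg} and Cauchy--Schwarz, the torque of an adapted load has norm $O(\sqrt{h/L}\,[c])$.

Let $\theta$ be the selector of a new column layer. Put $\eta=\delta$ if no column layer is exposed, and $\eta=3h/L$ otherwise. Let $F=(F_b)$ be $r\times r$ matrices at the column nodes that are functions of the exposed layers, and put $\|F\|=\max_b\|F_b\|$. The column load $c^F_j=\theta_jF_{b(j)}w_j$ satisfies
\begin{equation}\label{eq:coherent}
[c^F]\le2\sqrt L\,\|F\|,\qquad\big\|\avg_g\big(c_j^Fw_j^\top-F_{b(j)}\big)\big\|\le\eta\|F\|
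\end{equation}
for every node $g$ that is not a single column. The first bound follows from (P). For the second, let $\pi$ be the test weight of $g$ on the columns. Lemma \ref{lem:bern}, with $A_j=\pi_jF_{b(j)}^\top/\|F\|$, handles the unexposed columns. The exposed columns have total weight at most $2h/L$.

The next lemma moves a load from the rows to a new column layer.

\begin{lemma}\label{lem:push}
Let $c$ be an adapted row load. Put $y_{ij}=\theta_j\ip{c_i}{w_j}$ and $F_b=\avg_bu_ic_i^\top$. Then
\[
c\equiv y-c^F+c',\qquad\|y\|_{\rm op}=O(\sqrt L\,[c]),\qquad\|F\|\le\sqrt{2h/L}\,[c],\qquad[c']=O(\sqrt L\,\eta\,[c]),
\]
for a load $c'$ that is adapted once the new layer is exposed.
\end{lemma}

\begin{proof}
Let $[c]=1$. The bound on $y$ is Lemma \ref{lem:embed} with $\xi_{ij}x=x_i$ and $\Gamma_{ij}=c_i$. The bound on $F$ follows from \eqref{eq:reg} and Cauchy--Schwarz, since $c$ is supported on at most $h$ layers. We now compare $y$ with $c+c^F$ at each node. At a single column they act identically.

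At a single row $i$, the difference is the vector $\avg_i(\theta_jw_jw_j^\top-I)c_i$. Fix a test weight $\pi$. Let $V$ have the columns $\sqrt{\pi_i}\,c_i$, indexed by the single rows, so that $\|V\|\le1$. Let $D_j$ be diagonal with entries $1[(i,j)\in E]/d_i$. The corresponding matrix of differences is
\[
\sum_{j\text{ unexposed}}Z_jVD_j-V\sum_{j\text{ exposed}}D_j .
\]
We have $\|D_j\|\le1/k$ and $\sum_jD_j^2\preceq I/k$, so Lemma \ref{lem:bern} bounds the first term by $\delta$. By \eqref{eq:reg}, the second has norm at most $2h/L$. It vanishes if no column layer is exposed.

For a group $g$ on either side, let $P_g=\avg_g(\theta_jw_jw_j^\top-I)c_iu_i^\top$. At a row group the difference is the matrix $P_g$. At a column group it is within $\eta\|F\|$ of $P_g^\top$, by \eqref{eq:coherent}. It remains to show that $\|P_g\|=O(\eta)$. Define
\[
(A_j,C_j,B_j)=\frac1{d_g}\sum_{i:(i,j)\in E_g}\big(c_iu_i^\top,\ c_ic_i^\top,\ u_iu_i^\top\big).
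\]
The two kinds of test weights give $\|B_j\|,\|C_j\|\le2/k$ and $\|\sum_jB_j\|,\|\sum_jC_j\|\le2$. Also $A_jA_j^\top\preceq\|B_j\|C_j$ and $A_j^\top A_j\preceq\|C_j\|B_j$. So the unexposed columns contribute at most $\delta$, by Lemma \ref{lem:bern}. The exposed columns, if there are any, contribute only through entries with both ends exposed. By \eqref{eq:pair} and Cauchy--Schwarz, their contribution is at most $\sqrt3\,h/L$.
\end{proof}

\noindent\textbf{Removing a load by gossip.}
Repeated moves average the matrices $F_b$ over the structure.

\begin{lemma}\label{lem:route}
Let $c$ be a balanced load that is adapted to a given set of at most $\ell+2$ layers. Then $c\equiv y+c'$, where $\|y\|_{\rm op}\le2L[c]$ and $[c']\le e^{-\ell}[c]$.
\end{lemma}

\begin{proof}
We describe one round. It writes a balanced adapted load of size $1$ as a stress of norm at most $L$ plus an adapted load of size at most $1/e$. The latter is automatically balanced. A round exposes $\ell^3+4$ layers, so $\ell$ rounds stay within the limit of $h$ layers and prove the lemma.

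First use one new layer on each side to replace the matrices $M_g$ by vectors. This is \eqref{eq:coherent} with $F_g=M_g$, and it leaves an error of size $O(h/L)$. Next move the column part to a new row layer by Lemma \ref{lem:push}. Apart from a stress, we now have a row load $c^0$ of size $O(\sqrt h)$ and errors of total size $O(h/\sqrt L)$. Their sum is balanced, so the torque of $c^0$ has norm $O(h^{3/2}/L)$.

Let $t=\ell^3$. For $s=1,\dots,t+1$, apply Lemma \ref{lem:push} to $c^{s-1}$, with a new layer on the opposite side. Call the resulting matrices $F^s$, and put $c^s=c^{F^s}$. We have $\|F^1\|=O(h/\sqrt L)$. The degree-weighted mean of $F^1$ is the transposed torque of $c^0$. By \eqref{eq:coherent}, $F^{s+1}$ arises from $F^s$ by transposing and averaging over neighbors, up to an error of at most $3h\|F^s\|/L$. Thus $\|F^s\|\le2\|F^1\|$ throughout.

By (S2), $t$ steps of the random walk end within total variation distance $Ne^{-\ell}\le1/L$ of the degree distribution on one side. Therefore
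\[
\|F^{t+1}\|=O(h^{3/2}/L)+O(h^2/L)\,\|F^1\|=O(h^{3/2}/L).
\]
By \eqref{eq:coherent}, every $c^s$ has size $O(h)$, and the last one has size $O(h^{3/2}/\sqrt L)$. There are at most $h$ moves. The last load and all the errors have total size $O(h^3/\sqrt L)=O(1/h)\le1/e$. The stresses have total norm $O(h^2\sqrt L)\le L$.
\end{proof}

\noindent\textbf{The polar factor.}
The subgradient of the nuclear norm depends on all the layers. We split it into parts that depend on few layers, with bounds that do not involve $\Sigma$. For a row layer $s$, put $S_s=|E|^{-1}\sum_id_iL1_s(i)u_iu_i^\top$, and define $S_{s'}$ likewise for a column layer. By \eqref{eq:reg}, these matrices are within $\delta$ of $I$. Let $S$ and $S'$ be their averages over the row layers and the column layers.

\begin{lemma}\label{lem:polar}
The polar factor of $(\sqrt{d_id_j}\,X_{ij})$ is $(\sqrt{d_id_j}\,u_i^\top Kw_j/|E|)$, where $K=\sum_{\mathcal A}K_{\mathcal A}$ and $\mathcal A$ runs over all sets of layers. Here $K_\emptyset=I$, the matrix $K_{\mathcal A}$ is a function of the layers in $\mathcal A$, and $\|K_{\mathcal A}\|\le2(2\sqrt\delta)^{|\mathcal A|}$.
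\end{lemma}

\begin{proof}
The stated matrix is the polar factor if $K^\top SK=S'^{-1}$ and $K^\top S\Sigma$ is symmetric positive definite. Order the diagonal entries of $\Sigma$ as $\sigma_1\ge\dots\ge\sigma_r$. For symmetric $Y$, put
\[
\Theta(Y)_{\alpha\beta}=\frac{\sigma_\alpha}{\sigma_\alpha+\sigma_\beta}\,Y_{\alpha\beta}.
\]
Then $\Theta+\Theta^\top=Y$, and $\Theta\Sigma$ is symmetric. Moreover $\|\Theta(Y)\|\le\ell\|Y\|$, a known type of estimate \cite{Mathias}. Indeed, $m_{\alpha\beta}=\min(\sigma_\alpha,\sigma_\beta)/(\sigma_\alpha+\sigma_\beta)$ is an entrywise product of two positive semidefinite matrices and has diagonal $1/2$. Entrywise multiplication by it is therefore a contraction. Our multiplier equals $1-m_{\alpha\beta}$ for $\alpha\le\beta$ and $m_{\alpha\beta}$ otherwise, and triangular truncation has norm $O(\log2r)$.

Let $S,S'$ be any complex symmetric matrices within $\sqrt\delta$ of $I$. Put $A=S^{-1}-I$ and $B=S'^{-1}-I$. The map
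\[
Y\mapsto B-A-\Theta A-A\Theta^\top-\Theta(I+A)\Theta^\top,\qquad\Theta=\Theta(Y),
\]
is a contraction of the ball $\|Y\|\le5\sqrt\delta$ of symmetric matrices. Its fixed point is a uniform limit of holomorphic functions of $S$ and $S'$. At the fixed point, $K=S^{-1}(I+\Theta)^\top$ satisfies $\|K\|\le2$ and $K^\top SK=S'^{-1}$. For real data, $(I+\tau\Theta)\Sigma$ is symmetric and invertible for all $\tau\in[0,1]$. Hence $K^\top S\Sigma=(I+\Theta)\Sigma$ is positive definite.

Now substitute $I+L^{-1}\sum_st_s(S_s-I)$ for $S$, and similarly for $S'$, with one complex variable for each layer. Then $K$ is holomorphic and bounded by $2$ for $|t_s|<\delta^{-1/2}$. Let $K_{\mathcal A}$ be the sum of the Taylor coefficients of the monomials that contain exactly the variables in $\mathcal A$. Cauchy's estimate gives $\|K_{\mathcal A}\|\le2(\delta^{-1/2}-1)^{-|\mathcal A|}$. These coefficients depend only on the layers in $\mathcal A$. We define $K_{\mathcal A}=0$ when one of those layers violates $\|S_s-I\|\le\delta$.
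\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:structure}]
Let $H=Z-X$. It lies in $\cU\otimes\cW$ and vanishes on $E$. Let $H^\perp$ be the part of $H$ whose columns are orthogonal to those of $U$ and whose rows are orthogonal to the columns of $W$, in the weighted inner products. The remainder has the form
\[
H^\parallel_{ij}=\ip{\dot u_i}{w_j}+\ip{u_i}{\dot w_j}
\]
for a motion. Put $\alpha=\max_{i,j}|H^\parallel_{ij}|$ and $\nu=\|H^\perp\|_*$. By \eqref{eq:frame}, the motion can be chosen so that all its vectors and matrices have norm at most $N^{O(1)}\alpha$. Every vertex has weight at least $N^{-2}$ in some test weight. So the value $c(H)$ of any load on this motion satisfies $|c(H)|\le N^{O(1)}\alpha[c]$. The value of a stress is
\begin{equation}\label{eq:stress}
\sum_Ey_eH^\parallel_e=-\sum_Ey_eH^\perp_e,
\end{equation}
which is at most $\|y\|_{\rm op}\nu$ in absolute value. Every load covered by Lemma \ref{lem:route} therefore satisfies
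\begin{equation}\label{eq:loadbound}
|c(H)|\le\big(2L\nu+N^{O(1)}e^{-\ell}\alpha\big)[c].
\end{equation}
We use $N^{O(1)}L^{O(\ell)}$ such loads, and none of them depends on $H$.

First take any row $i$, column $j$, row layer $s$ and column layer $s'$. Let $c_i=w_j/d_i$ and $c_j=u_i/d_j$ if $i\in s$ and $j\in s'$, and let all other values be zero. This load is balanced, is adapted to two layers, and has size at most $N$. For the layers that contain $i$ and $j$, its value is $H^\parallel_{ij}$. So \eqref{eq:loadbound} gives $\alpha\le2LN\nu+\alpha/2$. Consequently
\begin{equation}\label{eq:clean}
\alpha\le4LN\nu,\qquad\text{and \eqref{eq:loadbound} implies}\qquad|c(H)|\le3L\nu[c].
\end{equation}

The subgradient inequality for the nuclear norm gives
\[
\|Z\|_*\ge\|X\|_*+\Lambda(K)+\nu,\qquad\text{where}\quad\Lambda(K)=\frac1{|E|}\sum_{i,j}d_id_j\,(u_i^\top Kw_j)\,H^\parallel_{ij}.
\]
For layers $s,s'$, write $\theta_i=L1_s(i)$ and $\theta_j=L1_{s'}(j)$. Inserting the factor $\theta_i\theta_j$ into the sum $\Lambda(K_{\mathcal A})$ gives the value of the load
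\begin{equation}\label{eq:target}
c_i=\theta_iS_{s'}K_{\mathcal A}^\top u_i,\qquad c_j=\theta_jS_sK_{\mathcal A}w_j .
\end{equation}
Thus $\Lambda(K_{\mathcal A})$ is the average of these values over $s$ and $s'$. The load \eqref{eq:target} is balanced and is adapted to $\mathcal A\cup\{s,s'\}$. By \eqref{eq:reg}, its size is $O(\sqrt L\|K_{\mathcal A}\|)$. Lemma \ref{lem:polar} gives $\sum_{|\mathcal A|=q}\|K_{\mathcal A}\|\le2(4L^{-3})^q$. By \eqref{eq:clean}, the sets with $1\le|\mathcal A|\le\ell$ contribute $O(\nu/L)$ to $\Lambda(K)$. The larger sets contribute at most $N^{O(1)}\alpha(4L^{-3})^\ell$, which is also $O(\nu/L)$.

For $\mathcal A=\emptyset$, compare \eqref{eq:target} with the stress $y_{ij}=\theta_i\theta_j\ip{u_i}{w_j}$. This is the stress of Lemma \ref{lem:push} for the row load $(\theta_iu_i)$, which has size $O(\sqrt L)$. No column layer is exposed, so $\eta=\delta$. Also $\|F_b-I\|\le\delta$ by \eqref{eq:reg}. That lemma, together with \eqref{eq:coherent} applied to $F-I$, shows that $y$ acts like the load $(\theta_iu_i,\theta_jw_j)$ up to a load of size $O(L\delta)$. By \eqref{eq:reg}, the same is true of \eqref{eq:target}. Their difference is thus a balanced load of size $O(L\delta)$, adapted to $\{s,s'\}$. Apply \eqref{eq:clean} to it and average over $s$ and $s'$. Together with the previous paragraph, this gives
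\[
\Lambda(K)=\sum_E\ip{u_i}{w_j}H^\parallel_{ij}+O(\nu/L).
\]
By \eqref{eq:stress}, and by \eqref{eq:gap} applied to the singular vectors of $H^\perp$, the sum on the right is at least $-(1-\tfrac12\ell^{-2})\nu$. Hence $\|Z\|_*\ge\|X\|_*+\nu/(4\ell^2)$. Finally, $\max_{i,j}|H_{ij}|\le\alpha+\nu\le5LN\nu$, and $20L\ell^2\le k\le N$.
\end{proof}

\section{Conclusion}

For matrices with random incoherent factors, polynomial time completion succeeds on every pattern on which completion is possible in principle, up to a factor $\mu\,\mathrm{polylog}\,N$ in the rank. It is enough to complete weakly expanding pieces of the pattern and to bring overlapping blocks into agreement. The guarantee is asymptotic, and the power of the logarithm in our proof is large. It also concerns exact observations, and we prove no bound on the effect of noise or on the communication needed to solve \eqref{eq:program} among several agents. Whether a constant factor in the rank suffices for every pattern remains open.

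\end{document}
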